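\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\RB}{R_{\mathrm{Bayes}}}

\title{The Limits of BOLT: Sharp Factors for\\ Cost-Sensitive Classification and Vector Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes optimal learning threshold (BOLT) loss is affine in a vector of separately bounded scores, and its minimal risk lies between the Bayes error and twice the Bayes error. Its authors propose extending it to other tasks, such as regression. We determine how much of the guarantee can survive when errors are measured by a metric, over all losses of this form and with any number of scores. For the worst metric on $m$ labels, the optimal factor is $\Theta(\log m/\log\log m)$. For regression in $\R^n$ under the $\ell_p$ norm with fixed $p>2$, it is $\Theta(n^{(p-1)(p-2)/(p(3p-2))})$, which is $\Theta(n^{1/3})$ for the maximum norm. For the worst norm on $\R^n$, it is $\sqrt n$ up to logarithms. The lower bounds rule out a constant-factor extension. The matching constructions improve on every loss obtained by embedding the labels into $\ell_1$, by a power of the dimension in the case of $\ell_p$.
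\end{abstract}

\section{Introduction}
The Bayes risk is the smallest expected cost that a predictor can attain on a learning task. Let a feature $X$ have a label $Y$ in a finite set $\Y$, and let a metric $d(z,y)$ give the cost of predicting $z$ when the label is $y$. If $\eta_X$ is the posterior of $Y$, then
\begin{equation}
\RB=\E\,R(\eta_X),\qquad R(\eta):=\min_{z\in\Y}\sum_{y\in\Y}\eta(y)\,d(z,y).
\end{equation}
The discrete metric gives the Bayes error. Other metrics describe cost-sensitive classification, and subsets of a normed space describe vector regression.

For the discrete metric on $m$ labels, Tavasoli Naeini, Bereyhi, Noshad, Liang, and Hero \cite{bolt} add up variational bounds for $m-1$ binary problems. The resulting BOLT loss is affine in scores that range independently over $[-1,0]$. The risk of every model is an upper bound on $\RB$, and the minimal risk $\mathcal L^\star$ satisfies \cite[Thms.~2--4]{bolt}
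\begin{equation}\label{eq:bolt}
\RB\le\mathcal L^\star\le\bigl(2-2^{-(m-2)}\bigr)\RB .
\end{equation}
That paper closes by proposing an extension to further tasks, naming regression. Here we ask which factor must replace the constant in \eqref{eq:bolt} in any extension that remains affine in separately bounded scores.

\subsection{Contributions}
We prove four results, the last three of which are summarized in Table~\ref{tab}.
\begin{enumerate}
\item For every metric, we identify the optimal factor, within a factor of two, with the value of a linear program over \emph{buffered cuts}. Each feasible solution gives a weighted sum of binary BOLT losses, together with a decoder whose cost never exceeds the loss.
\item For the worst metric on $m$ labels, we show that the optimal factor has order $\log m/\log\log m$.
\item For every $\ell_p$ norm with $p>2$, we find the optimal factor up to constants, with no logarithmic slack.
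\item We construct norms on $\R^n$ that require a factor $\sqrt n$ up to logarithms, which is the largest possible order.
\end{enumerate}
The lower bounds concern population risks minimized over all measurable score functions. More data, larger models, and more scores therefore cannot avoid them.

\begin{table}[ht]
\centering
\caption{Order of the best factor. The middle column follows from known embedding theorems.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Cost & Losses from $\ell_1$ embeddings & All BOLT-type losses (this work)\\
\midrule
Worst metric on $m$ labels & $\log m$ & $\log m/\log\log m$\\
$\ell_p$ norm on $\R^n$, $2<p<\infty$ & $n^{1/2-1/p}$ & $n^{(p-1)(p-2)/(p(3p-2))}$\\
Maximum norm on $\R^n$ & $n^{1/2}$ & $n^{1/3}$\\
Worst norm on $\R^n$ & $n^{1/2}$ & between $n^{1/2}/\log^2n$ and $n^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:universal} defines the class of losses and reduces the problem to buffered cuts. Section~\ref{sec:factors} states the optimal factors, and Section~\ref{sec:conc} lists what remains open. Complete proofs are in the appendices.

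\subsection{Notation}
We write $[t]_+=\max\{t,0\}$, $\delta_y$ for the point mass at $y$, and $e_j$ for the $j$th coordinate vector. The space $\ell_p^n$ is $\R^n$ with the norm $\|\cdot\|_p$, and $1/p=0$ when $p=\infty$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive absolute constants.

\section{Related Work}\label{sec:related}
\subsection{Bounding Bayes Risks by Binary Problems}
Pairwise and divergence-based bounds on the multiclass Bayes error are compared in \cite{sekeh}. Like \cite{bolt}, that work treats the $0$--$1$ cost. For any metric, the expected distance between two labels drawn independently from the posterior is within a factor of two of the Bayes risk \cite{cover}. This quantity need not be concave in the posterior, so in general it is not the minimal risk of any loss.

For a scalar response, Ehm et al.~\cite{ehm} write the consistent scoring functions for quantiles and expectiles as mixtures of binary decision losses. In particular, the absolute error has an exact binary decomposition. Our regression results measure the failure of such decompositions in higher dimensions.

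Output codes \cite{ecoc} also reduce classification to binary problems, and the codes of \cite{allwein} let each problem ignore some labels. Our losses are weighted codes of the latter kind. Consistent reductions exist for general costs \cite{secoc}. They control excess risk, whereas \eqref{eq:bolt} concerns the value of the minimal risk itself.

\subsection{Using Cuts to Represent Metrics}
A finite metric embeds isometrically into $\ell_1$ exactly when it is a nonnegative combination of cuts \cite{deza}. Attaching a binary BOLT loss to each cut turns an embedding into a loss whose factor has the order of the distortion. To our knowledge, this gives the best factors available from earlier work. The worst $\ell_1$ distortion of $m$ points has order $\log m$ \cite{bourgain,llr}. For finite subsets of $\ell_p^n$ with $p\ge2$, it has order $n^{1/2-1/p}$, by differentiation and cotype \cite{bl}.

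Several ingredients of our proofs come from other settings. The trade-off between the width and the probability of a buffer follows Ramsey partitions \cite{ramsey}. The rate $\log m/\log\log m$ also appears as an upper bound for $0$-extension \cite{fhrt}, and buffers are used for graph partitioning in \cite{buffers}. Our $\ell_p$ construction combines the isolation of large coordinates from streaming algorithms \cite{ccf,iw} with product trigonometric weights as in \cite{korw}. Our $\ell_p$ lower bound smooths functions on a torus, as in the theory of metric cotype \cite{cotype}.

\section{Universal Bounds for Metric Costs}\label{sec:universal}
\subsection{Preliminaries}
Throughout, $(\Y,d)$ is a finite metric space with at least two points.

\begin{definition}[BOLT-type loss]
A BOLT-type loss is a function
\begin{equation}\label{eq:loss}
\ell(h,y)=w_0(y)+\sum_{k=1}^K w_k(y)h_k,\qquad h\in[-1,0]^K,\quad y\in\Y,
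\end{equation}
with arbitrary $K$ and arbitrary real coefficients. Its minimal risk is $\mathcal L^\star=\inf_h\E\,\ell(h(X),Y)$, where the infimum is over measurable score functions. The loss has \emph{factor} $\rho$ if $\RB\le\mathcal L^\star\le\rho\RB$ for every distribution of $(X,Y)$. The infimum of the factors of all BOLT-type losses is denoted by $\rho(\Y,d)$.
\end{definition}

This class contains the BOLT loss for every class order. It also contains every nonnegative combination of binary BOLT losses between groups of labels, with any importance weights on the labels. Put $H(\eta):=\min_h\sum_y\eta(y)\ell(h,y)$. Then $\mathcal L^\star=\E H(\eta_X)$, so having factor $\rho$ is equivalent to
\begin{equation}\label{eq:pointwise}
R(\eta)\le H(\eta)\le\rho R(\eta)\quad\text{for every distribution $\eta$ on $\Y$.}
\end{equation}

\begin{remark}[Known priors]
Tuning the loss to a fixed prior $\pi$ of full support does not improve the factor. Indeed, the task $X=Y$ forces $\sum_y\pi(y)H(\delta_y)=0$. Subtracting $H(\delta_y)$ from $w_0(y)$ thus changes no risk under this prior, and it makes $H$ vanish at point masses. Given $\eta$, choose $t>0$ with $t\eta\le\pi$. There is a task with prior $\pi$ in which the posterior is $\eta$ with probability $t$ and a point mass otherwise. This task yields \eqref{eq:pointwise}.
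\end{remark}

\subsection{Characterization by Buffered Cuts}
\begin{definition}[Buffered cut]
A buffered cut is a triple $\tau=(A,B,T)$ of subsets of $\Y$ with $B\subseteq T$ and $A\cap T=\emptyset$. It \emph{resolves} a pair of labels if one lies in $A$ and the other in $B$. It \emph{charges} the pair if exactly one lies in $T$ and at least one lies in $A\cup B$. For a nonnegative measure $\nu$ on buffered cuts, let
\[
G_\nu(y,z):=\nu\{\tau\text{ resolves }y,z\},\qquad C_\nu(y,z):=\nu\{\tau\text{ charges }y,z\}.
\]
We denote by $\kappa(\Y,d)$ the least $\kappa$ for which some $\nu$ satisfies
\begin{equation}\label{eq:lp}
d(y,z)\le G_\nu(y,z)\le C_\nu(y,z)\le\kappa\,d(y,z)\qquad(y,z\in\Y).
\end{equation}
\end{definition}

The middle inequality always holds. We discard cuts with $A$ or $B$ empty, since they resolve nothing. Every other cut has finite mass under \eqref{eq:lp}, so $\nu$ is finite and $\kappa(\Y,d)$ is the value of a finite linear program. \emph{Flipping} a cut to $(B,A,\Y\setminus T)$ changes neither $G_\nu$ nor $C_\nu$. If the buffer $\Y\setminus(A\cup B)$ is required to be empty, the program computes the $\ell_1$ distortion.

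Given $\nu$, we use one score for each cut and apply the binary BOLT loss to $A$ versus $B$:
\begin{equation}\label{eq:lnu}
\ell_\nu(h,y):=2\sum_{\tau=(A,B,T)}\nu(\tau)\bigl(-h_\tau\ind{y\in A}+(1+h_\tau)\ind{y\in B}\bigr).
\end{equation}

\begin{theorem}[Characterization of the optimal factor]\label{thm:char}
Every finite metric space satisfies
\[
\tfrac12\kappa(\Y,d)\le\rho(\Y,d)\le2\kappa(\Y,d).
\]
If $\nu$ satisfies \eqref{eq:lp}, then $\ell_\nu$ has factor $2\kappa$. Moreover, any decoder $\hat y(h)\in\arg\min_z\ell_\nu(h,z)$ satisfies $d(\hat y(h),y)\le\ell_\nu(h,y)$ for all $h$ and $y$. For $m$ labels, the factor $2\kappa(\Y,d)$ is achieved with at most $m(m-1)$ scores.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:char}.
\end{proof}

\section{Optimal Factors}\label{sec:factors}
\subsection{Cost-Sensitive Classification}
\begin{theorem}[Worst metric on $m$ labels]\label{thm:metric}
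For $m\ge3$,
\[
\sup_{|\Y|=m}\ \sup_d\ \rho(\Y,d)\asymp\frac{\log m}{\log\log m}.
\]
The lower bound is attained by shortest-path metrics of bounded-degree expanders.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:metric}.
\end{proof}

The construction compares a local set $B$ with the set $A$ of all distant labels. It lets $T$ be $\Gamma$ times more likely than $B$ to contain a given label. This costs $\Gamma$ on distant pairs but widens the buffer by a factor $\log\Gamma$, for a total of order $\Gamma+\log m/\log\Gamma$.

\subsection{Extension to Vector Regression}
For a normed space $E$, let $\rho(E)$ and $\kappa(E)$ be the suprema of $\rho(\Y,d)$ and $\kappa(\Y,d)$ over finite $\Y\subset E$, with $d(y,z)=\|y-z\|$. Upper bounds then hold for every quantization of the response, and lower bounds hold already for finitely supported responses. Allowing predictions anywhere in $E$ changes the Bayes risk by at most a factor of two, since a prediction can be rounded to its nearest label.

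For $1\le p\le2$, finite subsets of $\ell_p^n$ embed isometrically into $\ell_1$ \cite{deza}, so $\rho(\ell_p^n)\le2$. For every larger $p$, the factor grows polynomially.

\begin{theorem}[$\ell_p$ regression]\label{thm:lp}
Let $2<p\le\infty$, and put
\[
\alpha_p:=\frac{(1-1/p)(1-2/p)}{3-2/p}.
\]
There are an absolute constant $c_0>0$ and a constant $C_p$ depending only on $p$ such that, for all $n\ge2$,
\[
c_0\,n^{\alpha_p}\le\rho(\ell_p^n)\le C_p\,n^{\alpha_p}.
\]
In particular, $\rho(\ell_\infty^n)\asymp n^{1/3}$.
\end{theorem}
\begin{proof}[Sketch of the Proof]
Take $p=\infty$. Halfspaces resolve the differences $u$ with $\|u\|_2\ge\Gamma\|u\|_\infty$ at cost $\sqrt n/\Gamma$. For the other differences, sampling coordinates at a rate of order $\Gamma^{-2}$ can isolate the largest one. A buffered checkerboard on the sampled coordinates resolves them at cost of order $\Gamma^2$. The two costs balance at $n^{1/3}$.

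Conversely, suppose \eqref{eq:lp} holds, and smooth the cuts at a scale $s\asymp1/\kappa$. A smoothed cut that resolves one coordinate step keeps doing so during about $ns^2$ further random steps. Hence the contributions of that many steps add up, although the endpoints of the walk stay at bounded distance. This forces $\kappa\gtrsim n/\kappa^2$. Appendices~\ref{app:upper} and~\ref{app:lower} give the full proof for all $p$.
\end{proof}

The maximum norm has the largest order of $\ell_1$ distortion among norms on $\R^n$. It is nevertheless far from the worst norm for BOLT-type losses.

\begin{theorem}[Worst norm]\label{thm:norm}
Let $n\ge2$. Every $n$-dimensional normed space $E$ has $\rho(E)\le2\sqrt n$, and some such space has $\rho(E)\gtrsim\sqrt n/\log^2n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:norm}.
\end{proof}

\section{Conclusions}\label{sec:conc}
The constant-factor guarantee of BOLT does not extend to general metric costs or to regression under $\ell_p$ norms with $p>2$. In both cases we found the exact order of the best guarantee and a loss that attains it. The obstruction lies in the separate optimization of the scores. For example, the linear loss $\sum_zh_zd(z,y)$ has factor one when its scores are coupled to form a probability vector. Two questions remain open: the logarithmic gap in Theorem~\ref{thm:norm}, and the smallest number of scores needed to reach the optimal factors.

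\appendices

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}
\emph{From cuts to losses.} All terms in \eqref{eq:lnu} are nonnegative. A cut that resolves $y,z$ contributes exactly $2\nu(\tau)$ to $\ell_\nu(h,y)+\ell_\nu(h,z)$. Therefore,
\[
2d(\hat y(h),y)\le\ell_\nu(h,\hat y(h))+\ell_\nu(h,y)\le2\ell_\nu(h,y).
\]
This proves the claim about the decoder, and hence $R\le H$. Given $z$, the scores $h_\tau=-\ind{z\in T}$ satisfy $\ell_\nu(h,y)\le2C_\nu(y,z)\le2\kappa d(z,y)$ for all $y$. Thus $H\le2\kappa R$. The pair $(G_\nu,C_\nu)$ is a vector in $\R^{m(m-1)}$ that depends linearly on $\nu$. By Carath\'eodory's theorem for cones, it is realized by a measure on at most $m(m-1)$ cuts.

\emph{From losses to cuts.} Let \eqref{eq:loss} have factor $\rho$. Since $H(\delta_y)=0$, we have $w_0(y)=\sum_k[w_k(y)]_+$, and so
\begin{equation}\label{eq:normal}
\ell(h,y)=\sum_{k=1}^K\bigl([w_k(y)]_+(1+h_k)+[-w_k(y)]_+(-h_k)\bigr).
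\end{equation}
Fix $z$. By \eqref{eq:pointwise}, $\min_h\sum_y\eta(y)(\ell(h,y)-\rho d(z,y))\le0$ for every $\eta$. The minimax theorem gives a score vector $h^z$ with
\begin{equation}\label{eq:minimax}
\ell(h^z,y)\le\rho\,d(z,y)\quad\text{for all }y.
\end{equation}
Taking $y=z$ shows that $h^z_k=-1$ if $w_k(z)>0$, and $h^z_k=0$ if $w_k(z)<0$. Hence, for each $k$, $t>0$, and $u\in(0,1)$, the sets
\[
A=\{y:w_k(y)<-t\},\qquad B=\{y:w_k(y)>t\},\qquad T=\{y:-h_k^y>u\}
\]
form a buffered cut. Let $\nu$ be induced by counting measure in $k$ and Lebesgue measure in $(t,u)$. By \eqref{eq:normal},
\[
\nu\{y\in B,\ z\notin T\}+\nu\{y\in A,\ z\in T\}=\ell(h^z,y).
\]
Adding the same identity with $y$ and $z$ exchanged and using \eqref{eq:minimax} gives $C_\nu\le2\rho d$. Finally,
\[
G_\nu(y,z)=\sum_{k:\,w_k(y)w_k(z)<0}\min\{|w_k(y)|,|w_k(z)|\}=2H\Bigl(\frac{\delta_y+\delta_z}{2}\Bigr)\ge d(y,z),
\]
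where the last step uses $H\ge R$ and the triangle inequality. Thus $\kappa(\Y,d)\le2\rho$.\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:metric}}\label{app:metric}
By Theorem~\ref{thm:char}, it suffices to estimate $\kappa$.

\emph{Upper bound.} Fix $1<\Gamma\le2m$. For each scale $\Delta=2^i$ with $i\in\mathbb Z$, put $\beta=4\ln(2m)/\Delta$ and
\[
f_v(y):=\frac{e^{-\beta d(y,v)}}{\sum_{v'\in\Y}e^{-\beta d(y,v')}}\qquad(v,y\in\Y).
\]
The denominator is at least one. Together with the triangle inequality, this gives
\begin{equation}\label{eq:soft}
\sum_vf_v(y)=1,\qquad\sum_{v:\,d(y,v)\le\Delta/4}f_v(y)\ge\frac12,\qquad f_v(z)\ge e^{-2\beta d(y,z)}f_v(y).
\end{equation}
For $v\in\Y$ and $t>0$, define a buffered cut by
\begin{align*}
A&=\{y:d(y,v)\ge3\Delta/4\},\\
B&=\{y:d(y,v)\le\Delta/4,\ f_v(y)>t\},\\
T&=\{y:d(y,v)\le\Delta/2,\ f_v(y)>t/\Gamma\}.
\end{align*}
Give it weight $4\Delta\,dt$, and sum over $v$ and $\Delta$ to obtain $\nu$.

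Let $D=d(y,z)>0$. At the scale with $\Delta\le D<2\Delta$, the condition $y\in B$ implies $z\in A$. By \eqref{eq:soft}, $G_\nu(y,z)\ge2\Delta>D$. Up to exchanging $y$ and $z$, the pair can be charged in two ways.

\emph{Case 1: $y\in A$ and $z\in T$.} This requires $\Delta\le4D$. At each scale, the event $z\in T$ has weight at most $4\Delta\Gamma$.

\emph{Case 2: $y\in B$ and $z\notin T$.} Suppose $D\le\ln\Gamma/(2\beta)$. Then $D\le\Delta/8$ and $f_v(z)\ge f_v(y)/\Gamma$, so $y\in B$ implies $z\in T$. This case therefore requires $\Delta<8D\ln(2m)/\ln\Gamma$. At each scale, the event $y\in B$ has weight at most $4\Delta$.

Summing the two geometric series, and doubling, gives
\[
C_\nu(y,z)\le64\Bigl(\Gamma+\frac{2\ln(2m)}{\ln\Gamma}\Bigr)D.
\]
The choice $\Gamma=\sqrt{\ln(2m)}$ proves the upper bound.

\emph{Lower bound.} The value $\kappa$ is at least one and cannot increase on passing to a subset. We may thus assume that $m$ is a large perfect square. There is then a regular multigraph on $m$ vertices, of degree bounded by an absolute constant, whose transition matrix has all nontrivial eigenvalues in $[-1/2,1/2]$. A fixed power of the Margulis--Gabber--Galil graph is an example \cite[Sec.~8]{hlw}. Let $d$ be its shortest-path metric, $\mu$ the uniform distribution, and $\bar d$ the mean distance between independent uniform vertices. The degree bound gives $\bar d\gtrsim\log m$.

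Let $\nu$ satisfy \eqref{eq:lp}, and flip cuts so that $\mu(T)\le1/2$. Averaging \eqref{eq:lp} over independent vertices gives
\begin{equation}\label{eq:avg}
\bar d\le2\int\mu(A)\mu(B)\,d\nu,\qquad\int\mu(A)\mu(T)\,d\nu\le\kappa\bar d.
\end{equation}
Let $t=\lceil\log_4\bar d\rceil$, and call a cut \emph{thin} if $\mu(T)\le4^t\mu(B)/16$. For a stationary random walk $(Y_i)$ and a thin cut, the eigenvalue bound gives
\[
\Pr\{Y_0\in B,\ Y_t\in T\}\le\mu(B)\mu(T)+2^{-t}\sqrt{\mu(B)\mu(T)}\le\tfrac34\mu(B).
\]
Such a cut therefore charges $Y_0,Y_t$ with probability at least $\mu(B)/4$. Since $d(Y_0,Y_t)\le t$, we obtain $\int_{\mathrm{thin}}\mu(B)\,d\nu\le4\kappa t$. Every other cut has $\mu(B)\le16\cdot4^{-t}\mu(T)$. Substituting both bounds into \eqref{eq:avg} yields
\[
\bar d\le8\kappa t+32\cdot4^{-t}\kappa\bar d\le\kappa(8t+32).
\]
Hence $\kappa\gtrsim\bar d/\log\bar d\gtrsim\log m/\log\log m$.\hfill\qedsymbol

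\section{Proof of the Upper Bound in Theorem~\ref{thm:lp}}\label{app:upper}
We define cuts on all of $\R^n$ and restrict them to the given finite label set.

\begin{lemma}[Buffered checkerboards]\label{lem:checker}
For every real $M\ge1$, there is a measure $\nu_M$ such that, for all $y,z\in\R^n$ and $u=y-z$,
\[
C_{\nu_M}(y,z)\le8M^{1-1/p}\|u\|_p,\qquad G_{\nu_M}(y,z)\ge\frac1{84}\sum_{j:\,|u_j|\ge30\|u\|_2/\sqrt M}|u_j|.
\]
\end{lemma}
\begin{proof}
Let $\phi(t)=2[-\cos2\pi t]_+$. This function has period one and vanishes within distance $1/4$ of the integers. It satisfies $\int_0^1\phi^2=1$, $\int_0^1\phi\phi'=0$, and $\int_0^1(\phi')^2=4\pi^2$.

Let $I$ contain each coordinate independently with probability $1/M$, and let $\theta$ be independent and uniform on $[0,1]^n$. For $\delta,t>0$, put
\[
F(y)=\prod_{i\in I}\phi(y_i/\delta+\theta_i),\qquad T=\Bigl\{y:\sum_{i\in I}\lfloor y_i/\delta+\theta_i\rfloor\text{ is odd}\Bigr\},
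\]
and let $A=\{F^2>t\}\setminus T$ and $B=\{F^2>t\}\cap T$. The measure $\nu_M$ is induced by $M\,d\delta\,dt$ times the law of $(I,\theta)$. Note that $\E_\theta F(y)^2=1$.

If the pair is charged, then $t<F(y)^2+F(z)^2$, and some $i\in I$ has $|u_i|>\delta/4$. With $N(r)=|\{i:|u_i|>r\}|$, it follows that
\[
C_{\nu_M}(y,z)\le2\int_0^\infty\min\{M,N(\delta/4)\}\,d\delta=8\int_0^Mu^*(r)\,dr\le8M^{1-1/p}\|u\|_p.
\]
Here $u^*$ is the step function that lists the $|u_i|$ in decreasing order on unit intervals and is zero afterwards. The last step is H\"older's inequality.

For the second estimate, let $u\ne0$. Fix $j$ with $|u_j|\ge30\|u\|_2/\sqrt M$, and fix $\delta\in[20|u_j|/21,|u_j|]$. Then $\delta^2\ge800\|u\|_2^2/M$. By independence and Markov's inequality, the event
\[
\Omega_j=\Bigl\{j\in I,\ \sum_{i\in I\setminus\{j\}}u_i^2\le\delta^2/400\Bigr\}
\]
has probability at least $1/(2M)$. For a given $\delta$, these events are disjoint for different admissible $j$, because $|u_j|\ge\delta$.

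On $\Omega_j$, the restriction of $u/\delta$ to $I$ equals $\pm e_j+w$ with $\|w\|_2\le\sqrt2/20<1/(4\pi)$. Thus $T$ contains exactly one of $y,z$ whenever $F(y)>0$, and the pair is resolved whenever $t<\min\{F(y)^2,F(z)^2\}$. By the three integrals above, the derivative of $\prod_{i\in I}\phi(\theta_i)$ in direction $w$ has $L^2$ norm $2\pi\|w\|_2$. Periodicity then gives $\|F(y)-F(z)\|_{L^2(\theta)}\le1/2$. By Cauchy--Schwarz,
\[
\E_\theta\min\{F(y)^2,F(z)^2\}=1-\tfrac12\E_\theta|F(y)^2-F(z)^2|\ge1-\|F(y)-F(z)\|_{L^2(\theta)}\ge\tfrac12.
\]
The coordinate $j$ therefore contributes at least $M\cdot\frac{|u_j|}{21}\cdot\frac1{2M}\cdot\frac12=|u_j|/84$.
\end{proof}

Fix $\Gamma\ge1$, and let $M_l=3600\,\Gamma^24^l$. The motion-invariant measure on halfspaces, suitably normalized and with empty buffers, is a measure $\nu_{\mathrm H}$ with $G_{\nu_{\mathrm H}}=C_{\nu_{\mathrm H}}=\|u\|_2$. Define
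\[
\nu=\Gamma^{-1}\nu_{\mathrm H}+84\sum_{l\ge0}2^{-l(p-1)}\nu_{M_l},
\]
where for $p=\infty$ the sum is replaced by $\nu_{M_0}$. All our estimates are homogeneous in $u$, so assume $\|u\|_p=1$.

If $\|u\|_2\ge\Gamma$, the halfspaces give $G_\nu\ge1$. Otherwise, a coordinate with $2^{-l-1}<|u_j|\le2^{-l}$ passes the threshold of Lemma~\ref{lem:checker} for $M_l$. For finite $p$, it contributes at least $2^{-l(p-1)}|u_j|\ge|u_j|^p$, and these contributions sum to at least one. For $p=\infty$, the largest coordinate alone contributes at least one. In all cases $G_\nu\ge1$, while
\[
C_\nu\lesssim\frac{n^{1/2-1/p}}{\Gamma}+\Gamma^{2-2/p}\sum_{l\ge0}2^{-l(p-1)(1-2/p)}.
\]
The series converges for $p>2$ and is read as $1$ for $p=\infty$. Choosing $\Gamma^{3-2/p}=n^{1/2-1/p}$ bounds the right-hand side by $n^{\alpha_p}$ times a constant depending only on $p$. Theorem~\ref{thm:char} completes the proof.\hfill\qedsymbol

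\section{Proof of the Lower Bound in Theorem~\ref{thm:lp}}\label{app:lower}
We first record a standard smoothing estimate. Let $\psi$ be either the standard normal density or the density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. Let $Z$ have independent coordinates with density $\psi(t/s)/s$, and put $\zeta_i=(\psi'/\psi)(Z_i/s)$. The $\zeta_i$ are independent and symmetric, with finite moments of all orders. For a measurable set $U$, let $f(x)=\Pr\{x+Z\in U\}$. Differentiating the density and applying H\"older's inequality gives, for every unit vector $\theta$ and $q\ge2$,
\begin{equation}\label{eq:smooth}
|\partial_\theta f(x)|=\frac1s\Bigl|\E\Bigl[\ind{x+Z\in U}\sum_i\theta_i\zeta_i\Bigr]\Bigr|\le\frac{f(x)^{1-1/q}}s\Bigl\|\sum_i\theta_i\zeta_i\Bigr\|_{L^q}.
\end{equation}
By the inequalities of Khintchine and Minkowski, the last norm is at most $\sqrt q\,\|\zeta_1\|_{L^q}$. In the normal case, it is at most $\sqrt q$. Taking $q=8$ shows that $f$ and $f^{1/8}$ have Euclidean Lipschitz constants $\lesssim1/s$ in every dimension. For $f^{1/8}$, apply the estimate to $(f+t)^{1/8}$ and let $t\downarrow0$.

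Next, let $\Tor^k=(\R/2\mathbb Z)^k$ carry the uniform probability measure. Let $Y_0$ be uniform, and let $Y_i=Y_{i-1}+e_{J_i}$ with independent uniform $J_i\in\{1,\ldots,k\}$. Since $2e_j=0$, this walk is reversible. Its transition operator $Q$ has Dirichlet form
\begin{equation}\label{eq:dir}
\mathcal E(g):=\int g\,(g-Qg)=\frac1{2k}\sum_j\int\bigl(g(x+e_j)-g(x)\bigr)^2dx\le\frac1{2k}\int\|\nabla g\|_2^2,
\end{equation}
where the inequality holds for Lipschitz $g$.

\begin{lemma}[Walks with a single crossing]\label{lem:cross}
Let $S\subseteq\Tor^k$, $a,b:\Tor^k\to[0,1]$, and $\gamma\ge0$. For each $j$, let $D_j$ be a set on which $x\in S$, $x+e_j\notin S$, and $a(x)+b(x+e_j)\ge\gamma$. Let $g_j:\Tor^k\to[0,1]$ vanish outside $D_j$. Assume that all these sets and functions are measurable. Then, for every integer $L\ge1$,
\[
\E\bigl[(a(Y_0)+b(Y_L))\ind{Y_0\in S,\ Y_L\notin S}\bigr]\ge\frac{\gamma L}k\sum_{j=1}^k\Bigl(\int g_j^2-(L-1)\mathcal E(g_j)\Bigr).
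\]
\end{lemma}
\begin{proof}
Fix $1\le i\le L$ and delete the $i$th step. That is, set $W_l=Y_l$ for $0\le l\le i-1$, and $W_l=Y_{l+1}-e_{J_i}$ for $i-1\le l\le L-1$. Then $(W_l)$ is a stationary walk independent of $J_i$. Let $\Omega_i$ be the event that every $W_l$ lies in $D_{J_i}$. On this event, $Y_l\in S$ for $l<i$ and $Y_l\notin S$ for $l\ge i$. Hence $\Omega_1,\ldots,\Omega_L$ are disjoint subsets of $\{Y_0\in S,\ Y_L\notin S\}$.

Condition on $J_i=j$. Then $a(Y_0)+b(Y_L)=a(W_0)+b(W_{L-1}+e_j)$. Time reversal preserves both the law of $(W_l)$ and the event $\Omega_i$. We may therefore replace $W_{L-1}$ by $W_0$ in the expectation of the second term, and obtain
\[
\E\bigl[(a(Y_0)+b(Y_L))\mathbf 1_{\Omega_i}\mid J_i=j\bigr]\ge\gamma\Pr\{W_0,\ldots,W_{L-1}\in D_j\}.
\]
The operator $Q_j=\mathbf 1_{D_j}Q\mathbf 1_{D_j}$ is a self-adjoint contraction on $L^2(D_j)$. Since $0\le g_j\le1$, the last probability is at least $\int g_j\,Q_j^{L-1}g_j$. On $[-1,1]$ we have $t^{L-1}\ge1-(L-1)(1-t)$. By the spectral theorem, this integral is thus at least $\int g_j^2-(L-1)\mathcal E(g_j)$. Averaging over $j$ and summing over $i$ proves the lemma.
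\end{proof}

We now prove the lower bound in four steps. Let $\kappa=\kappa(\ell_p^n)$, which lies in $[1,\infty)$ by Appendix~\ref{app:upper}. Put
\[
k=\lfloor n/2\rfloor,\qquad\eps=\frac1{256\kappa},\qquad s=\frac{\eps}{4k^{1/p}}.
\]

\emph{Step 1: The label set.} Define $\iota:\Tor^k\to\R^n$ by $\iota(x)=(\cos\pi x_i,\sin\pi x_i)_{i\le k}$, padded with a zero if needed. For $z\in\R^k$, we have
\[
\|\iota(x+z)-\iota(x)\|_p\le\pi\|z\|_p,\qquad\|\iota(x+e_j)-\iota(x)\|_p\ge\sqrt2.
\]
Since $\pi<4$, rounding $\iota$ finely enough gives a measurable map $r$, with finite range $\Y\subset\R^n$, such that $\|r(x+z)-\iota(x)\|_p\le\eps$ for all $x$ and all $z\in[-s,s]^k$. Let $\nu$ satisfy \eqref{eq:lp} on $\Y$. Using the compactly supported noise $Z$, associate with each cut the functions
\begin{equation}\label{eq:abc}
a(x)=\Pr\{r(x+Z)\in A\},\quad b(x)=\Pr\{r(x+Z)\in B\},\quad c(x)=\Pr\{r(x+Z)\in T\}.
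\end{equation}
Apply \eqref{eq:lp} to $r(x+Z)$ and $r(x'+Z')$, where $Z'$ is an independent copy of $Z$. This gives
\begin{equation}\label{eq:cost}
\max\Bigl\{\int a(x)c(x')\,d\nu,\ \int b(x')(1-c(x))\,d\nu\Bigr\}\le\kappa\bigl(\|\iota(x)-\iota(x')\|_p+2\eps\bigr).
\end{equation}
It also gives $\int(a(x)b(x+e_j)+b(x)a(x+e_j))\,d\nu\ge\sqrt2-2\eps\ge1$. Write $\av{\cdot}$ for integration over both $x\in\Tor^k$ and $\nu$. Since $2e_j=0$, we conclude that $\av{a(x)b(x+e_j)}\ge1/2$.

\emph{Step 2: Smooth witnesses of a crossing.} Define
\[
f_j(x):=a(x)^{1/8}\,b(x+e_j)^{1/8}\,[1-2c(x)]_+\,[2c(x+e_j)-1]_+.
\]
Each factor takes values in $[0,1]$. By \eqref{eq:smooth}, $f_j$ is $(\Lambda/s)$-Lipschitz for an absolute constant $\Lambda$. The inequalities $[1-2t]_+^8\ge1-16t$ and $tt'\ge t+t'-1$ for $t,t'\in[0,1]$, together with \eqref{eq:cost} at $x=x'$, give
\begin{equation}\label{eq:mass}
\av{f_j^8}\ge\av{a(x)b(x+e_j)}-16\av{ac}-16\av{b(1-c)}\ge\tfrac12-64\kappa\eps=\tfrac14.
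\end{equation}

\emph{Step 3: Choice of a level.} For $0<\lambda<1$, let $V(\lambda)=k^{-1}\sum_j\av{\ind{f_j>\lambda}}$. The number $\Theta=\sup_\lambda\lambda^6V(\lambda)$ is finite because $\nu$ is finite. By \eqref{eq:mass}, $1/4\le\int_0^18\lambda^7V(\lambda)\,d\lambda\le4\Theta$. Choose $\lambda$ with $\lambda^6V(\lambda)\ge\Theta/2$. Then
\begin{equation}\label{eq:level}
V(\lambda)\ge\frac1{32\lambda^6},\qquad V(\lambda/2)\le128\,V(\lambda).
\end{equation}
Let $D_j=\{f_j>\lambda/2\}$ and $g_j=\min\{1,[2f_j/\lambda-1]_+\}$. The gradient of $g_j$ has norm at most $2\Lambda/(s\lambda)$, and it vanishes almost everywhere outside $D_j$. By \eqref{eq:dir} and \eqref{eq:level},
\begin{equation}\label{eq:energy}
\frac1k\sum_j\av{g_j^2}\ge V(\lambda),\qquad\frac1k\sum_j\int\mathcal E(g_j)\,d\nu\le\frac{256\Lambda^2}{ks^2\lambda^2}\,V(\lambda).
\end{equation}

\emph{Step 4: Adding up the crossings.} Set $L=1+\lfloor ks^2\lambda^2/(512\Lambda^2)\rfloor$ and $S=\{c<1/2\}$. On $D_j$, we have $x\in S$, $x+e_j\notin S$, and
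\[
a(x)+b(x+e_j)\ge2f_j(x)^4\ge\lambda^4/8.
\]
Apply Lemma~\ref{lem:cross} with $\gamma=\lambda^4/8$ to each cut, and integrate over $\nu$. By \eqref{eq:level} and \eqref{eq:energy}, the right-hand side is at least $\lambda^4LV(\lambda)/16\ge L/(512\lambda^2)$.

Modulo $2$, the difference $Y_L-Y_0$ is a vector of zeros and at most $L$ ones. By \eqref{eq:cost}, the left-hand side is therefore at most
\[
2\,\E\int\bigl(a(Y_0)c(Y_L)+b(Y_L)(1-c(Y_0))\bigr)\,d\nu\le4\kappa(\pi L^{1/p}+2\eps)\le13\kappa L^{1/p}.
\]
Since $L\gtrsim ks^2\lambda^2$ and $\lambda<1$, these two estimates imply
\[
\kappa\gtrsim\lambda^{-2}L^{1-1/p}\gtrsim(ks^2)^{1-1/p}\gtrsim\bigl(k^{1-2/p}\kappa^{-2}\bigr)^{1-1/p}.
\]
Thus $\kappa^{3-2/p}\gtrsim k^{(1-1/p)(1-2/p)}$, that is, $\kappa\gtrsim n^{\alpha_p}$. Theorem~\ref{thm:char} completes the proof.\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}
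\emph{Upper bound.} John's theorem \cite{john} provides a Euclidean norm between $\|\cdot\|$ and $\sqrt n\,\|\cdot\|$. Its halfspace measure shows that $\kappa(E)\le\sqrt n$.

\emph{The hard norm.} Since $\rho(E)\ge1$, we may assume that $n$ is large. Let $q=2\lceil\log_2n\rceil$. Take a random vector $v\in\{\pm n^{-1/2}\}^n$ with $q$-wise independent unbiased signs, supported on a set $\mathcal V$ of size at most $(2n)^q$. To construct it, evaluate a uniform polynomial of degree less than $q$ at $n$ distinct points of the field with $2^{\lceil\log_2n\rceil}$ elements, and keep one bit of each value. The moments of order at most $q$ agree with those of independent signs, so
\begin{equation}\label{eq:design}
\E_v(\theta\cdot v)^2=\|\theta\|_2^2/n,\qquad\E_v(\theta\cdot v)^q\le(q/n)^{q/2}\|\theta\|_2^q.
\end{equation}
Hence $\|x\|:=\max_{v\in\mathcal V}|v\cdot x|$ is a norm. It satisfies $\|x\|\le\|x\|_2$, and $\|v\|=1$ for $v\in\mathcal V$. Let $E$ be this normed space, and put $\kappa=\kappa(E)$.

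\emph{Smoothing.} Put $s=6q/\sqrt n$ and $\eps=3sq$, and let $Z\sim\mathcal N(0,s^2I_n)$. Then $\E\|Z\|\le s\sqrt{2\ln(2|\mathcal V|)}\le2sq$. Let $W$ be independent of $Z$, with density proportional to $e^{-\|x\|_2}$. We have $\E\|W\|_2=n$, and a shift of Euclidean length at most one changes the density of $W$ by a factor at most $e$.

Choose a measurable map $r:\R^n\to\R^n$ with finite range such that $\E\|r(W+Z)-(W+Z)\|\le sq/e$. Then
\[
\E\|r(W+w+Z)-(W+w)\|\le\eps\qquad(\|w\|_2\le1).
\]
Let $\Y$ consist of the range of $r$ and the origin. Take $\nu$ satisfying \eqref{eq:lp} on $\Y$, flip cuts so that $0\notin T$, and define $a,b,c$ by \eqref{eq:abc}. Now let $\av{\cdot}$ denote expectation over $W$ and integration over $\nu$. For $v\in\mathcal V$ and $\{x,x'\}=\{W,W+v\}$ in either order, \eqref{eq:lp} gives
\begin{equation}\label{eq:facts}
\begin{gathered}
\av{a(x)b(x')+a(x')b(x)}\ge1-2\eps,\qquad\av{a(x')c(x)}\le\kappa(1+2\eps),\\
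\av{a(x)c(x)}\le2\kappa\eps,\qquad\av{b(x)(1-c(x))}\le2\kappa\eps,\qquad\av{b(W)}\le\kappa(n+\eps).
\end{gathered}
\end{equation}
The last bound holds because a cut with $y\in B$ charges the pair $y,0$.

\emph{Splitting into levels.} For $1/n\le\lambda\le1$, let $g_\lambda=\min\{1,[2b/\lambda-1]_+\}$. We have
\begin{align*}
b(x)&=\min\{b(x),1/n\}+\int_{1/n}^1\ind{b(x)>\lambda}\,d\lambda,\\
\min\{b(x),1/n\}&\le b(x)(1-c(x))+c(x)/n,\\
\ind{b(x)>\lambda}&\le\ind{b(x')>\lambda/2}+|g_\lambda(x)-g_\lambda(x')|^q.
\end{align*}
Multiplying by $a(x')\le1$ and using $b\le c$, we obtain
\begin{equation}\label{eq:split}
a(x')b(x)\le b(x)(1-c(x))+\frac{a(x')c(x)}n+2a(x')c(x')+\int_{1/n}^1|g_\lambda(x)-g_\lambda(x')|^q\,d\lambda.
\end{equation}
By \eqref{eq:smooth} and $n^{1/q}\le\sqrt2$, almost everywhere
\[
\|\nabla g_\lambda\|_2\le\frac{2\sqrt q}{s}\,\lambda^{-1/q}\,\ind{b>\lambda/2}\le\frac{3\sqrt q}s\,\ind{b>\lambda/2}.
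\]
Jensen's inequality along the segment from $W$ to $W+v$, the shift bound for the density of $W$, and \eqref{eq:design} now give
\[
\E_v\av{|g_\lambda(W+v)-g_\lambda(W)|^q}\le e\av{\E_v\bigl(\nabla g_\lambda(W)\cdot v\bigr)^q}\le e\Bigl(\frac{3q}{s\sqrt n}\Bigr)^q\av{\ind{b(W)>\lambda/2}}.
\]
The power equals $2^{-q}\le n^{-2}$. By \eqref{eq:facts}, the integral of the right-hand side over $\lambda$ is at most $2e\kappa(n+\eps)/n^2$.

Finally, add \eqref{eq:split} for the two orders of $x,x'$, apply $\E_v\av{\cdot}$, and use \eqref{eq:facts}. This yields
\[
1-2\eps\le12\kappa\eps+\frac{2\kappa(1+2\eps)}n+\frac{4e\kappa(n+\eps)}{n^2}.
\]
For large $n$, the number $\eps=18q^2/\sqrt n$ lies in $[1/n,1/4]$. Hence $\kappa\gtrsim1/\eps\gtrsim\sqrt n/\log^2n$. Theorem~\ref{thm:char} converts both bounds on $\kappa(E)$ into the stated bounds on $\rho(E)$.\hfill\qedsymbol

\end{document}
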